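\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the primal-dual method with enlarged step sizes for nonsmooth optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Chambolle--Pock primal-dual method for linear-quadratic optimal control problems with an additional nonsmooth convex cost. Song, Yuan and Yue proved that it converges strongly if its step sizes satisfy $rs\|S\|^2<(4+2\alpha r)/3$, where $S$ is the solution operator of the state equation and $\alpha$ is the regularization parameter. We give a short proof of their theorem, which combines one monotonicity inequality with one algebraic identity. The same argument yields a linear rate and covers the larger range $rs\|S\|^2<(2+\alpha r)(2+s)/3$. This range cannot be enlarged further.
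\end{abstract}

\section{Introduction}
Many optimal control problems for linear partial differential equations, including those with control bounds or sparsity costs, have the form
\begin{equation}\label{problem}
\min_{u\in U,\;y\in Y}\ \frac12\|y-y_d\|^2+\frac{\alpha}{2}\|u\|^2+\theta(u)\qquad\text{s.t.}\quad y=Su .
\end{equation}
Throughout, $U$ and $Y$ are real Hilbert spaces, $S:U\to Y$ is bounded and linear, $y_d\in Y$, $\alpha>0$, and $\theta:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We write
\[
f(y)=\tfrac12\|y-y_d\|^2,\qquad g(u)=\tfrac{\alpha}{2}\|u\|^2+\theta(u).
\]
With step sizes $r,s>0$, the primal-dual method of \cite{CP} for \eqref{problem} is
\begin{equation}\label{pd}
\left\{\begin{aligned}
&u^{k+1}=\argmin_{u\in U}\Big\{g(u)+(p^k,Su)+\frac1{2r}\|u-u^k\|^2\Big\},\\
&(1+s)\,p^{k+1}=p^k+s\big(S(2u^{k+1}-u^k)-y_d\big).
\end{aligned}\right.
\end{equation}
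Its classical convergence condition is $rs\|S\|^2<1$. The main theorem of Song, Yuan and Yue \cite[Section 2.3]{SYY} is stated for an equivalent linearized alternating direction method of multipliers (ADMM). It asserts that the control, the state and the multiplier converge strongly whenever
\begin{equation}\label{old}
rs\|S\|^2<\frac{4+2\alpha r}{3}.
\end{equation}
Our purpose is to give a simpler proof of this theorem.

\subsection{State-of-the-art}
The constant $4/3$ appears in the work of He, Ma and Yuan on indefinite proximal terms \cite{HMY1,HMY2}, and for primal-dual methods in \cite{HMXY,LY}. Banert, Upadhyaya and Giselsson \cite{BUG} proved weak convergence in Hilbert spaces under $rs\|S\|^2<4/3$ for general convex $f$ and $g$. In finite dimensions, \eqref{old} is a special case of a condition of Ma, Cai, Jiang and Han \cite{MCJH}, who deduce their result from a convergence theorem for the indefinite proximal ADMM.

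The difficulty is that the usual metric of the method is indefinite when $rs\|S\|^2>1$. The proofs in \cite{BUG,LY,SYY} overcome it by comparing each iterate both with the solution and with the preceding iterate, so their energies contain differences of consecutive iterates. In \cite{SYY} this takes five lemmas, in which one cross term is estimated in three different ways, followed by a limiting argument.

A shorter route is known when the conjugate $f^*$ is affine, that is, when $f$ encodes an equality constraint. For semidefinite programs, Jiang \cite[Proposition 4.2]{Jiang} gives a one-step estimate under $rs\|S\|^2<4/3$. It uses a previously known metric, which in our notation is
\begin{equation}\label{affine}
\frac1r\|u\|^2-\frac s2\|Su\|^2+\frac1s\|p-sSu\|^2 .
\end{equation}
This is the earlier argument closest to ours, and our energy has the same shape. However, it covers neither the functional $f$ in \eqref{problem} nor the range \eqref{old}.

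\subsection{Enlarging step sizes for (\ref{pd}) by one identity}
Since $f$ is quadratic, the dual step of \eqref{pd} is an affine equation, and we use it as an equation. It expresses the term coupling the primal and dual errors exactly as a telescoping part plus a combination of squares (Lemma~\ref{lem}). Inserting this into the monotonicity inequality for $\partial\theta$ at $u^{k+1}$ and the solution shows that a norm of the error contracts at every step. We need no inequality between consecutive subproblems, no Young-type estimate of a cross term, and no separate limiting argument. Treating an algorithm as a linear system coupled to a monotone map is a standard idea from control theory; see \cite{LRP}.

The proof works whenever
\begin{equation}\label{new}
rs\|S\|^2<\frac{(2+\alpha r)(2+s)}{3}.
\end{equation}
The bound in \eqref{new} is $1+s/2$ times the bound in \eqref{old}, so the theorem of \cite{SYY} is recovered in full.

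A bound of this product form was obtained by Tapia-Riera, Castera and Papadakis \cite[Section 4.1]{TCP} for a variant with dual extrapolation and a $\rho$-weakly convex $g$. Formally setting $\rho=-\alpha$ in their bound gives \eqref{new}. Their result concerns bounded sequences for finite-dimensional semi-algebraic problems, and it requires $s>1$ in our normalization. None of the convergence results mentioned above is used below.

\subsection{Organization}
Section~\ref{sec:conv} contains the complete proof. Section~\ref{sec:sharp}, which is not needed for that proof, shows that \eqref{new} is sharp. Section~\ref{sec:end} concludes.

\section{Convergence analysis of (\ref{pd}) with (\ref{new})}\label{sec:conv}

\subsection{Preliminary}
We use only the following textbook facts \cite{BC}. A proper, lower semicontinuous, strongly convex functional on a Hilbert space has a unique minimizer. If $q$ is a continuous convex quadratic functional, then $u$ minimizes $q+\theta$ if and only if $-\nabla q(u)\in\partial\theta(u)$. Finally, $\partial\theta$ is monotone: $(w-w',u-u')\ge0$ whenever $w\in\partial\theta(u)$ and $w'\in\partial\theta(u')$.

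In particular, \eqref{problem} has a unique solution $(u^*,y^*)$. Together with its multiplier $\lambda^*$, it satisfies
\begin{equation}\label{opt}
-\alpha u^*-S^*\lambda^*\in\partial\theta(u^*),\qquad \lambda^*=y^*-y_d,\qquad y^*=Su^* .
\end{equation}

\subsection{Equivalence between (\ref{pd}) and linearized ADMM}
The linearized ADMM of \cite{SYY} starts from any $(u^0,\lambda^0)\in U\times Y$ and reads
\begin{equation}\label{admm}
\left\{\begin{aligned}
y^{k+1}&=\argmin_{y\in Y}\Big\{f(y)-(y,sSu^k)+\frac s2\Big\|y-\frac{\lambda^k}{s}\Big\|^2\Big\},\\
u^{k+1}&=\argmin_{u\in U}\Big\{g(u)+\big(\lambda^k+s(Su^k-y^{k+1}),Su\big)+\frac1{2r}\|u-u^k\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k+s(Su^{k+1}-y^{k+1}).
\end{aligned}\right.
\end{equation}
As in \cite{SYY}, put $p^k=\lambda^k+s(Su^k-y^{k+1})$. The optimality condition of the $y$-step says that $p^k=y^{k+1}-y_d$. Hence
\begin{equation}\label{link}
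\lambda^k=(1+s)p^k-s(Su^k-y_d),\qquad \lambda^{k+1}=p^k+sS(u^{k+1}-u^k).
\end{equation}
Equating the first formula at index $k+1$ with the second gives the dual step of \eqref{pd}, and the two $u$-steps coincide. Thus \eqref{pd} and \eqref{admm} are the same iteration, with initial values matched by the first formula at $k=0$.

\subsection{Convergence}
We denote the errors by
\[
x_k=u^k-u^*,\qquad z_k=p^k-\lambda^*=y^{k+1}-y^*,\qquad \mu_k=\lambda^k-\lambda^* .
\]
By \eqref{opt}, the relations \eqref{link} become
\begin{equation}\label{err}
\mu_k=(1+s)z_k-sSx_k,\qquad \mu_{k+1}=z_k+sS(x_{k+1}-x_k).
\end{equation}
We also set
\[
\beta=\frac{s}{2+s},\qquad \delta=\frac1r+\frac\alpha2-\frac{3\beta}{2}\|S\|^2 ,
\]
so that \eqref{new} means exactly that $\delta>0$.

\begin{lemma}\label{lem}
Let $a,b,z\in Y$, $\mu=(1+s)z-sa$ and $\mu^+=z+s(b-a)$. Then
\begin{equation}\label{id}
\begin{aligned}
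&\frac{\|\mu^+\|^2-\|\mu\|^2}{s}+(2+s)\|z+\beta(2b-a)\|^2+\frac\beta2\|a+b\|^2\\
&\qquad=(1+2s)\Big[2(z,b)+\beta\big(\|b\|^2-\|a\|^2\big)+\frac{3\beta}{2}\|b-a\|^2\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu^+-\mu=s(b-z)$, $\mu^++\mu=(2+s)z+s(b-2a)$ and $s=\beta(2+s)$. Hence the three terms on the left are, in order,
\begin{gather*}
-(2+s)\|z\|^2+2(z,b)+2s(z,a)+\beta(2+s)\big(\|b\|^2-2(a,b)\big),\\
(2+s)\|z\|^2+4s(z,b)-2s(z,a)+\beta s\big(4\|b\|^2-4(a,b)+\|a\|^2\big),\\
\tfrac{\beta}{2}\big(\|b\|^2+2(a,b)+\|a\|^2\big).
\end{gather*}
Their sum is $(1+2s)\big[2(z,b)+\beta\big(\frac52\|b\|^2-3(a,b)+\frac12\|a\|^2\big)\big]$, which is the right-hand side.
\end{proof}

\begin{theorem}\label{main}
Let $r,s>0$ satisfy \eqref{new}, as is the case if they satisfy \eqref{old}. Then, for all initial values, the iterates of \eqref{admm} and \eqref{pd} satisfy
\[
u^k\to u^*\ \text{ in }U,\qquad y^k\to y^*,\quad \lambda^k\to\lambda^*,\quad p^k\to\lambda^*\ \text{ in }Y
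\]
strongly. Moreover, all four errors are $O(\kappa^k)$, where $\kappa\in(0,1)$ depends only on $\alpha$, $r$, $s$ and $\|S\|$.
\end{theorem}

\begin{proof}
The $u$-step gives $-\alpha u^{k+1}-S^*p^k-\frac1r(u^{k+1}-u^k)\in\partial\theta(u^{k+1})$. By \eqref{opt} and the monotonicity of $\partial\theta$,
\[
\Big(\alpha x_{k+1}+\frac1r(x_{k+1}-x_k)+S^*z_k,\;x_{k+1}\Big)\le0 .
\]
Multiplied by $2$, this reads
\begin{equation}\label{primal}
\begin{aligned}
\Big(\frac1r+\alpha\Big)\big(\|x_{k+1}\|^2-\|x_k\|^2\big)&+\Big(\frac1r+\frac\alpha2\Big)\|x_{k+1}-x_k\|^2\\
&+\frac\alpha2\|x_{k+1}+x_k\|^2+2(z_k,Sx_{k+1})\le0 .
\end{aligned}
\end{equation}
By \eqref{err}, Lemma~\ref{lem} applies with $a=Sx_k$, $b=Sx_{k+1}$, $z=z_k$, $\mu=\mu_k$ and $\mu^+=\mu_{k+1}$. Dropping the term $\frac\beta2\|a+b\|^2$ and writing $v_k=z_k+\beta S(2x_{k+1}-x_k)$, we get
\begin{equation}\label{dual}
\begin{aligned}
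2(z_k,Sx_{k+1})\ge{}&\frac{\|\mu_{k+1}\|^2-\|\mu_k\|^2}{s(1+2s)}-\beta\big(\|Sx_{k+1}\|^2-\|Sx_k\|^2\big)\\
&-\frac{3\beta}{2}\|S\|^2\|x_{k+1}-x_k\|^2+\frac{2+s}{1+2s}\|v_k\|^2 .
\end{aligned}
\end{equation}
Inserting \eqref{dual} into \eqref{primal} yields $E_{k+1}\le E_k-V_k$, where
\begin{align*}
E_k&=\Big(\frac1r+\alpha\Big)\|x_k\|^2-\beta\|Sx_k\|^2+\frac{\|\mu_k\|^2}{s(1+2s)}\ \ge\ \delta\|x_k\|^2+\frac{\|\mu_k\|^2}{s(1+2s)},\\
V_k&=\delta\|x_{k+1}-x_k\|^2+\frac\alpha2\|x_{k+1}+x_k\|^2+\frac{2+s}{1+2s}\|v_k\|^2 .
\end{align*}

The three vectors $x_{k+1}-x_k$, $x_{k+1}+x_k$ and $v_k$ all have positive weights in $V_k$. Through fixed bounded linear maps they determine $x_k$ and $x_{k+1}$, then $z_k$, and then $\mu_k$ by \eqref{err}. Hence $E_k\le CV_k$ for some $C>1$ depending only on $\alpha$, $r$, $s$ and $\|S\|$. It follows that
\[
E_{k+1}\le(1-1/C)\,E_k .
\]
With $\kappa=(1-1/C)^{1/2}$, the lower bound for $E_k$ shows that $\|x_k\|$ and $\|\mu_k\|$ are $O(\kappa^k)$. By \eqref{err}, so is $\|z_k\|=\|p^k-\lambda^*\|=\|y^{k+1}-y^*\|$.
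\end{proof}

\section{Extension: Sharpness of the condition (\ref{new})}\label{sec:sharp}
The solution operators of the parabolic and elliptic examples in \cite{SYY} are compact. For every compact $S$, the usual eigenvalue test (compare \cite{BUG,LY,MCJH}) shows that \eqref{new} is the weakest condition that guarantees convergence for all $\theta$.

\begin{proposition}
Let $S$ be compact and $\theta=0$. If \eqref{new} fails, then there are initial values for which the sequence $\{u^k\}$ generated by \eqref{pd} does not converge.
\end{proposition}

\begin{proof}
Since $S$ is compact and nonzero, there is $e\ne0$ with $S^*Se=\|S\|^2e$. For $\theta=0$, the method \eqref{pd} is equivalent to
\[
(1+\alpha r)x_{k+1}=x_k-rS^*z_k,\qquad (1+s)z_{k+1}=z_k+sS(2x_{k+1}-x_k).
\]
Consider the quadratic polynomial
\[
P(t)=\big((1+\alpha r)t-1\big)\big((1+s)t-1\big)+rs\|S\|^2(2t-1).
\]
Its leading coefficient is positive, and $P(-1)=(2+\alpha r)(2+s)-3rs\|S\|^2\le0$. So it has a root $t\le-1$. The sequences
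\[
x_k=t^ke,\qquad z_k=\frac{s(2t-1)}{(1+s)t-1}\,t^kSe
\]
then solve the recursion, and $\{x_k\}$ does not converge.
\end{proof}

This example also explains the form of Lemma~\ref{lem}. On the boundary of \eqref{new} we can take $t=-1$, so the errors change sign at each step. A sharp estimate must lose nothing on such sequences. By \eqref{err}, we have $(2+s)v_k=(1+s)(z_k+z_{k+1})$. The two squares added on the left of \eqref{id} are therefore multiples of $\|z_k+z_{k+1}\|^2$ and $\|S(x_k+x_{k+1})\|^2$, and both vanish on alternating sequences.

\section{Conclusions and perspectives}\label{sec:end}
The convergence theorem of \cite{SYY} follows from one use of the monotonicity of $\partial\theta$ and the identity \eqref{id}. The same proof gives a linear rate on the sharp range \eqref{new}. It uses $\|S\|$ only as an upper bound. The rate is therefore uniform over any family of discretizations of the form \eqref{problem} whose operator norms have a common upper bound satisfying \eqref{new}. This agrees with the mesh independence observed numerically in \cite{SYY}.

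The argument relies on the quadratic tracking term, which is part of the model of \cite{SYY}. It does not replace the analyses of \cite{BUG,LY,MCJH} for a general convex $f$, and it would be interesting to find an equally short proof in that setting.

\end{document}
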